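# THE EFFECTIVE NUMBER OF PARAMETERS OF AN ARMA PROBABILITY DENSITY

Claude

*Autonomous unpublished manuscript*

Exact asymptotic minimax risks are found for densities having the form of an ARMA$(p,q)$ spectrum, where $p\le q\le n^{1/3}$, $q\to\infty$, and $n$ is the sample size. The poles are unknown, and they may collide or cancel against zeros. If they lie in a fixed regular compact subset $\Lambda$ of the unit disc, and the densities have fixed positive upper and lower bounds, the minimax chi-square risk is asymptotic to $n^{-1}[q+\min(p,\frac12\operatorname{cap}(\Lambda)\log n)]$. Thus autoregressive parameters beyond a threshold set by the Green capacity cost nothing, to first order. If the poles are arbitrary points of $(-1,1)$, the densities are bounded by $M$, and $q/\log n\to\infty$, the minimax mean integrated squared error (MISE) is asymptotic to $n^{-1}[(q-p)/\pi+Mp+M\min(p,\pi^{-2}\log^2n)]$. Both upper bounds follow from an oracle inequality, valid for every density bounded by $M$, in which ignorance of the poles doubles their contribution to the variance, apart from explicit remainders. The factor two is best possible.

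*Key words and phrases.* Probability density estimation, rational approximation, exact minimax risk, Blaschke product, Green capacity, oracle inequality.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,\pi]$. For $p\le q$ and a subset $\Lambda$ of the open unit disc $\mathbb D$, let $\mathcal A(p,q,\Lambda)$ consist of the densities

$$f(x)=\Big(\beta_0+2\sum_{j=1}^q\beta_j\cos jx\Big)\Big/\prod_j|1-a_je^{ix}|^2. \tag{1.1}$$

Here there are at most $p$ numbers $a_j$, called the poles. They belong to $\Lambda$, and the nonreal ones occur in conjugate pairs.

Hart (1987) studied estimators of this form with one real pole and growing $q$. He showed that a well chosen pole can give smaller MISE than any window-type Fourier series estimator. In his theorems the pole is chosen using knowledge of $f$, and its choice from the data is examined only by simulation. Behind that work, and that of Hart and Gray (1985), is the belief that ARMA representations are parsimonious. To judge this one needs to know what an estimated pole costs.

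The customary answer, as in Akaike's criterion, is that (1.1) has $p+q$ free parameters, each costing one unit of variance. The usual justification requires fixed orders and a regular parameter value, and it breaks down near pole-zero cancellations. We determine the worst-case cost when the orders grow, subject to $p\le q\le n^{1/3}$.

For a regular compact $\Lambda$ and densities between $1/M$ and $M$, the effective number of parameters under chi-square loss is

$$q+\min\{p,\tfrac12\operatorname{cap}(\Lambda)\log n\}.$$

For Hart's range $\Lambda=(-1,1)$ there are three regimes. If $f\le M$ and $p=q\to\infty$, for example, the minimax MISE is asymptotic to $M/n$ times

$$\begin{cases}2p\log(p^{-1}\log n), & p\ll\log n,\\ 2p, & \log n\ll p\le\pi^{-2}\log^2n,\\ p+\pi^{-2}\log^2n, & \pi^{-2}\log^2n\le p\le n^{1/3}.\end{cases}$$

The closest earlier work known to us is of three kinds. In system identification, Xie and Ljung (2001) and Ninness and Hjalmarsson (2004) express the asymptotic variance of a fitted transfer function as a sum of Poisson kernels. The latter also find a doubling when the denominator is estimated. These are limits at a fixed system rather than uniform risk bounds. Uniform bounds with no separation condition were obtained by Ostrovskii (2024), following Juditsky and Nemirovski, for linear recurrences in Gaussian noise. They are sharp up to logarithmic factors, while general model selection theorems such as those of Birgé (2008) leave constant factors undetermined. Finally, exact constants are known for convex classes of analytic functions (Golubev, Levit and Tsybakov 1996), where linear estimators suffice. We know of no earlier exact minimax result for the nonconvex classes (1.1) of growing order.

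The estimator is defined in Section 2, and its oracle inequality is proved in Section 3. Section 4 contains a lower bound. Compact pole regions and real poles are treated in Sections 5 and 6, and some remarks are collected in Section 7. Two calculations are left to the Appendix.

## 2. The Proposed Estimator

Put $b_a(z)=(z-a)/(1-\bar az)$, and let $\rho(a,z)=|b_a(z)|$ be the pseudohyperbolic metric. By a *product* we mean a finite Blaschke product $B=\prod b_{a_j}$, possibly empty, whose nonreal zeros occur in conjugate pairs. Write $Q_B=\prod(1-a_jz)$. Let $H$ be the space of functions in the Hardy class $H^2$ with real Taylor coefficients, and let

$$K_B=H\ominus BH=\{P/Q_B:\ P\text{ a real polynomial},\ \deg P<\deg B\}.$$

For bounded $\psi\in H$ put $T_\psi h=P_+(\bar\psi h)$, where $P_+$ discards negative frequencies. This is the adjoint of multiplication by $\psi$. Hence

$$T_\psi T_\varphi=T_{\psi\varphi},\quad \operatorname{dist}(h,K_B)=\|T_Bh\|,\quad T_\psi K_B\subset K_B,\quad T_AK_{AB}\subset K_B. \tag{2.1}$$

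The map $Uh(x)=(2/\pi)^{1/2}\operatorname{Re}[e^{ix}h(e^{ix})]$ is an isometry of $H$ onto the functions in $L^2[0,\pi]$ with integral zero. Put $S_B=UK_B$. Regarding $f$ as an even function on the circle, we have

$$f=1/\pi+UF,\qquad F=(2\pi)^{1/2}P_+(\bar zf). \tag{2.2}$$

The bias associated with $B$ is

$$\beta(B)=\operatorname{dist}(f,1/\pi+S_B)=\|T_BF\|.$$

Let $m=q-\deg B\ge0$. Every member of $\mathbb R+S_{z^mB}$ is a cosine polynomial of degree at most $q$ divided by $|Q_B|^2$. Counting dimensions, we see that (1.1) holds with poles at the zeros of $B$ if and only if $F\in K_{z^mB}$.

Give $\mathbb D$ the hyperbolic metric in which $r\in(0,1)$ has distance $\log[(1+r)/(1-r)]$ from $0$. The *spread* $\kappa(B)$ is the least number of hyperbolic discs of radius 1 covering the origin and the segments $[0,a_j]$. It ignores multiplicities, and it is bounded when the zeros lie in a fixed compact set.

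Assume that $f\le M$, with $M$ known. The letter $C$ denotes constants depending only on $M$. Fix $0<t\le1/10$ and suppose that $n\ge1/t$.

Choose a *grid* in $\mathbb D$, symmetric about the real axis and containing $0$, such that:

- every point is within $\rho$-distance $t^2$ of a grid point, and every real point is that close to a real grid point;
- a hyperbolic disc of radius 1 contains at most $Ct^{-4}$ grid points.

A *grid product* has all its zeros on the grid. For a grid product $D=\prod b_\zeta^{m_\zeta}$, with the $\zeta$ distinct and $m_\zeta\ge1$, define

$$D_k=\prod_\zeta b_\zeta^{\lceil(1+3t)m_\zeta\rceil+k},\qquad k\ge0.$$

Let $\mathcal B(D)$ be the compact set of products whose zeros can be paired with those of $D$ at $\rho$-distance at most $t^2$. Each product $B$ has a *rounding* $D$ with $B\in\mathcal B(D)$, in which real zeros remain real. Segments from $0$ to nearby points stay close, so $\kappa(B')\le C\kappa(B)$ for all $B'\in\mathcal B(D)$. Also $D$ has at most $Ct^{-4}\kappa(B)$ distinct zeros.

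It is shown in the Appendix that, for a suitable $C_1$,

$$\sum_{D\text{ grid}}e^{-\ell(D)}\le1,\qquad\text{where }\ \ell(D)=t^3\deg D+C_1t^{-5}\kappa(D). \tag{2.3}$$

We allow a known weight $w$ in the loss $\|g\|_w^2=\int g^2w$, with either $w\equiv1$ or $1/M\le w\le M$. Split the sample into parts of sizes $n_1=n_3=\lceil tn\rceil$ and $n_2=n-2n_1$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. The first two of the following steps are carried out for every pair $(A,D)$ of grid products.

1. Choose $\hat B\in\mathcal B(D)$ and $\hat r\in K_{A\hat B}$, measurably, to minimize $\|\hat r\|^2-2\mathbb P_1(U\hat r)$.

2. Let $\{e_j\}$ be an orthonormal basis of $S_{A\hat BD_5}$ in $L^2(w)$. Let $g_{A,D}$ be the truncation to $[0,M]$ of the ARMA function
$$1/\pi+\sum_j\Big[\mathbb P_2(e_jw)-\pi^{-1}\int e_jw\Big]e_j.$$

3. Let $\hat f$ be the function $g_{A,D}$ that minimizes
$$\|g_{A,D}\|_w^2-2\mathbb P_3(g_{A,D}w)+C_0[\ell(A)+\ell(D)]/(tn_3),$$
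where $C_0$ is a large enough constant depending on $M$.

The minimum in step 3 is attained, by (2.3). The poles found in step 1 may be far too inaccurate to use alone. The purpose of the extra factor $D_5$ is to remove nearly all the bias that they leave. This is in the spirit of the generalized jackknife, and of Le Cam's one-step correction.

## 3. Mean Integrated Squared Error of $\hat f$

Write $J(\hat f,f)=\mathbb E\|\hat f-f\|^2$. For bounded $v$ on $[0,\pi]$, let $\tilde v$ be the harmonic extension to $\mathbb D$ of the corresponding even function on the circle. Put

$$V_v(B)=\sum_j\tilde v(a_j),\qquad V=V_f.$$

Thus $V(z^m)=m/\pi$ and $V(B)\le M\deg B$.

**Lemma 1.** *If $\{e_j\}$ is an orthonormal basis of $S_B$, then*

$$\Big|\sum_j\int ve_j^2-V_v(B)\Big|\le C\|v\|_\infty[\kappa(B)+\log(1+\deg B)].$$

Proof: Write $e_j=Uh_j$. The reproducing kernel of $K_B$ is $(1-B(z)\overline{B(\xi)})/(1-z\bar\xi)$. So, for $z=e^{ix}$,

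$$\sum|h_j(z)|^2=|B'(z)|=\sum_j\frac{1-|a_j|^2}{|z-a_j|^2},\qquad \sum h_j(z)^2=\frac{1-B(z)^2}{1-z^2}. \tag{3.1}$$

Now $\pi\sum e_j^2=\sum|h_j|^2+\operatorname{Re}z^2\sum h_j^2$. The first term contributes exactly $V_v(B)$. The second is at most $\min(e^{2\kappa(B)}\deg B,\,1/\sin x)$ in modulus, and integration completes the proof. ∎

Thus the projection estimator on $1/\pi+S_B$, with the poles supplied by an oracle, has MISE close to $\beta(B)^2+V(B)/n$.

The next lemma is the main tool. It shows that all the spaces $K_B$, $B\in\mathcal B(D)$, nearly lie in one slightly larger space. The error does not depend on the degree or on the positions of the zeros. The proof uses the $\bar\partial$ method of the corona theorem and an inequality of Uchiyama (see Nikolski 1986).

**Lemma 2.** *Let $B\in\mathcal B(D)$, and let $\Omega$ be the union of the discs $\rho(\zeta,z)\le2t$ about the zeros $\zeta$ of $D$.*

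*(i) If $\rho(\zeta,z)\ge t$ for every $\zeta$, then $|D_0(z)|\le|B(z)|$.*

*(ii) For $h\in K_B$, bounded $\psi\in H$ and $k\ge3$,*
$$\|T_{\psi D_k}h\|\le C(2t)^{k-3}\sup_\Omega|\psi|\,\|h\|.$$

Proof: If $\rho(a,\zeta)\le t^2$ and $s=|b_\zeta(z)|\ge t$, then $|b_a(z)|\ge(s-t^2)/(1-t^2s)$. Therefore

$$\frac s{|b_a(z)|}\le1+\frac{t^2(1-s^2)}{s-t^2}\le1+\frac{2t}{1-t}\log\frac1s\le s^{-3t}.$$

Multiplying over the zeros gives (i).

For (ii), the function $h^\#=\bar zB\bar h$ belongs to $H$ and has the same norm as $h$. Take a smooth $\eta:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals 1 on $[2,\infty)$. Put $\chi=\prod_\zeta\eta(|b_\zeta|/t)$. This vanishes near the zeros of $B$ and equals 1 near the circle. For $g\in H$, Stokes' formula gives

$$\langle\psi D_kg,h\rangle=\frac1{2\pi i}\oint\frac{\psi D_k}Bgh^\#\,dz=\frac1\pi\int_{\mathbb D}\bar\partial\chi\,\frac{\psi D_k}Bgh^\#\,dA. \tag{3.2}$$

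Let $u=\sum_\zeta(|b_\zeta|^2-1)$. Then $u\le0$, $\Delta u=4\sum|b_\zeta'|^2$ and $\prod|b_\zeta|^2\le e^u$. On the support of $\bar\partial\chi$, every $|b_\zeta|$ is at least $t$ and one is at most $2t$. There, by (i),

$$|D_k/B|\le\prod|b_\zeta|^k\le(2t)^{k-2}e^u.$$

Since $(1-|z|^2)|b_\zeta'|=1-|b_\zeta|^2$, we also have

$$|\bar\partial\chi|\le Ct^{-1}\sum_\zeta|b_\zeta'|\,1\{|b_\zeta|\le2t\}\le Ct^{-1}\Delta u\,\log(1/|z|).$$

Finally, $\Delta(e^u|g|^2)=e^u|g|^2\Delta u+4e^u|g'+g\,\partial u|^2$. Green's formula then yields Uchiyama's inequality

$$\int_{\mathbb D}|g|^2e^u\Delta u\,\log(1/|z|)\,dA\le2\pi\|g\|^2,$$

and the same holds for $h^\#$. Applying the Cauchy-Schwarz inequality to (3.2) proves (ii). ∎

**Lemma 3.** *Let $B\in\mathcal B(D)$, and let $r$ be the projection of $F$ on $K_{AB}$. For any sample size $n_1$, the fit in step 1 satisfies*

$$\mathbb E\|\hat r-r\|^2\le C[\beta(AB)^2+\deg(AB)/n_1].$$

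Proof: Put $Z(h)=\mathbb P_1(Uh)-\langle F,h\rangle$. For $k\ge3$ let $Z_k$ be the norm of this functional on $K^{(k)}=K_{A(D^2)_k}$. These spaces increase with $k$. Expansion in an orthonormal basis gives

$$\mathbb EZ_k^2\le M\dim K^{(k)}/n_1\le Ck\deg(AB)/n_1.$$

The function $h=\hat r-r$ lies in $K_{AB\hat B}$, and $B\hat B\in\mathcal B(D^2)$. Lemma 2, applied to $T_Ah$, gives $\operatorname{dist}(h,K^{(k)})\le C5^{-k}\|h\|$.

Expand $h$ into the increments of its projections on the $K^{(k)}$. By (3.1) the ratio of the supremum norm to the norm on $K^{(k)}$ is $O(k^{1/2})$, so the expansion converges uniformly. Hence $|Z(h)|\le Z^*\|h\|$, where $Z^*=C\sum5^{-k}Z_k$ and $\mathbb EZ^{*2}\le C\deg(AB)/n_1$.

By the definition of $\hat r$, $\|\hat r-F\|^2\le\beta(AB)^2+2Z^*\|h\|$. The triangle inequality now gives $\|h\|\le2\beta(AB)+2Z^*$. ∎

**Theorem 1.** *Let $f\le M$, $0<t\le1/10$ and $n\ge1/t$. Let $A$ be any grid product and $B$ any product at all, and put $R=C[t\deg(AB)+t^{-7}\kappa(AB)]$. If $w\equiv1$, then*

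$$J(\hat f,f)\le(1+Ct)\beta(AB)^2+\frac{V(A)+2V(B)+R}n. \tag{3.3}$$

*If $1/M\le w\le M$, then*

$$\mathbb E\|\hat f-f\|_w^2\le C\beta(AB)^2+\frac{\|fw\|_\infty(\deg A+2\deg B)+R}n. \tag{3.4}$$

Proof: Let $D$ be a rounding of $B$, let $r$ be as in Lemma 3, and put $W=A\hat BD_5$. By (2.1), the residual $h=T_{A\hat B}r$ belongs to $K_B$, and

$$\|h\|=\operatorname{dist}(r,K_{A\hat B})\le\|r-\hat r\|.$$

Lemma 2 therefore gives $\operatorname{dist}(r,K_W)=\|T_{D_5}h\|\le Ct^2\|r-\hat r\|$. Using $(x+y)^2\le(1+t)x^2+2y^2/t$ and Lemma 3, we obtain

$$\mathbb E\beta(W)^2\le(1+Ct)\beta(AB)^2+Ct^2\deg(AB)/n. \tag{3.5}$$

Harnack's inequality gives $|\tilde f(a)-\tilde f(a')|\le C\rho(a,a')$. It follows that

$$\deg W\le\deg A+2\deg B+R,\qquad V(W)\le V(A)+2V(B)+R.$$

Also $\kappa(W)\le C\kappa(AB)$.

Condition on the first subsample, and note that truncation can only reduce the loss. If $w\equiv1$, the risk of $g_{A,D}$ is at most $\beta(W)^2+n_2^{-1}\sum\int fe_j^2$. To this we apply Lemma 1 and the inequality $\log(1+x)\le tx+\log(1/t)$. For general $w$ the risk is at most $M\beta(W)^2+\|fw\|_\infty\deg W/n_2$. Since $n_2\ge(1-4t)n$, (3.5) shows that $g_{A,D}$ satisfies the asserted bounds.

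It remains to treat step 3, by the usual validation argument. Condition on the first two subsamples. Number the candidates $g_i$, with weights $\ell_i=\ell(A)+\ell(D)$ and losses $d_i=\|g_i-f\|_w^2$, and fix an index $j$. The variable $[(g_i-g_j)w](X)$ is bounded by $C$ and has variance at most $C(d_i+d_j)$. By Bernstein's inequality and (2.3), with probability at least $1-e^{-x}$ we have, for all $i$,

$$2(\mathbb P_3-\mathbb E)[(g_i-g_j)w]\le t(d_i+d_j)+C_0(\ell_i+x)/(tn_3).$$

This determines $C_0$. On that event the selected index $i$ satisfies

$$(1-t)d_i\le(1+t)d_j+C_0(\ell_j+x)/(tn_3).$$

Integrate over $x$, take $j=(A,D)$, and note that $(\ell_j+1)/(tn_3)\le R/n$. ∎

With $A=z^m$, (3.3) compares $\hat f$ with every approximant of the form (1.1). The moving average part has its usual variance, and that of the poles is doubled.

## 4. A Lower Bound for the Risk

From here on $p$ and $q$ depend on $n$. The symbols $O$ and $o$ refer to $n\to\infty$. They are uniform in $f$, but may depend on fixed quantities such as $t$, $\varepsilon$ and $\Lambda$.

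A pole contributes its second unit of variance when it can move appreciably without leaving $\Lambda$. Call a product $E$ *$(\Lambda,\delta)$-stable* if $E+\gamma$ has $\deg E$ zeros in $\Lambda$, counting multiplicity, whenever $\gamma\in K_E$ and $\|\gamma\|<\delta$. The empty product is stable for all $\delta$. Stability will be checked by means of the bound

$$|\gamma(z)|\le\|\gamma\|(1-|z|^2)^{-1/2}. \tag{4.1}$$

**Lemma 4.** *Let the density $f_0$ be a cosine polynomial of degree $m_0$, and let $0<2c<\min f_0$. For each $n$ let $W=z^mW_1E$ have degree $q\ge1$. Assume that $m\ge m_0$, that $W_1E$ has at most $p$ zeros, all in $\Lambda$, and that $E$ is $(\Lambda,\delta_n)$-stable. Suppose that*

$$q\|W'\|_\infty/n\to0,\qquad q/(n\delta_n^2)\to0.$$

*Let $\mathcal G=\{f\in\mathcal A(p,q,\Lambda):\|f-f_0\|_\infty\le2c\}$. Then, for any orthonormal basis $\{e_j\}$ of $S_{WE}$,*

$$\inf_{\hat g}\sup_{f\in\mathcal G}nJ(\hat g,f)\ge(1-o(1))\sum_{j=1}^{q+\deg E}\frac1{y_j},\qquad y_j=\int\frac{e_j^2}{f_0-2c}.$$

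Proof: Since $K_{WE}=K_W\oplus WK_E$, we may write $\sum\theta_je_j=U(h+Wg)$ with $h\in K_W$ and $g\in K_E$. Define

$$\Psi=\frac{cW+zh}{1-zg/c}-cW(0),\qquad f_\theta=f_0+(2/\pi)^{1/2}\operatorname{Re}\Psi(e^{ix}).$$

Let $|\theta_j|\le\omega_nn^{-1/2}$, where $\omega_n\to\infty$ slowly. By (3.1) and the hypotheses, we can arrange that $\|h\|_\infty+\|g\|_\infty\to0$ and $\|g\|<c\delta_n$, uniformly in $\theta$. In particular $\|f_\theta-f_0\|_\infty\le2c$ for large $n$.

We check that $f_\theta\in\mathcal G$. Let $k=\deg E$, and write $1-zg/c=Q/Q_E$, where $\deg Q\le k$ and $Q(0)=1$. Then

$$z^kQ(1/z)=Q_E\,(E-g^\#/c),\qquad g^\#=\bar zE\bar g\in K_E.$$

By stability, $Q=Q_{E^*}$ for a product $E^*$ with $k$ zeros in $\Lambda$. Now $\Psi$ vanishes at $0$ and is a polynomial of degree at most $q$ divided by $Q_{W_1}Q$. Hence $f_\theta\in1/\pi+S_{z^mW_1E^*}$, as required.

If $e_j=U(h_j+Wg_j)$, then

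$$\frac{\partial\Psi}{\partial\theta_j}=\frac{zh_j}{1-zg/c}+\frac{zg_j(W+zh/c)}{(1-zg/c)^2}.$$

So $\|\partial f_\theta/\partial\theta_j-e_j\|\to0$ uniformly. It follows that $\mu_j=\int f_\theta e_j$ has $\partial\mu_j/\partial\theta_j=1+o(1)$, and that the Fisher information $I_j$ for $\theta_j$ is at most $y_j+o(1)$.

Give the $\theta_j$ independent squared cosine priors on their ranges. Each has information $\pi^2n/\omega_n^2$. Conditionally on the other coordinates, the van Trees inequality (Gill and Levit 1995) states that every estimator $\hat\mu_j$ satisfies

$$\mathbb E(\hat\mu_j-\mu_j)^2\ge\frac{(\mathbb E\,\partial\mu_j/\partial\theta_j)^2}{n\mathbb EI_j+\pi^2n/\omega_n^2}.$$

Since $y_j\ge1/\max f_0$, the right side is at least $(1-o(1))/(ny_j)$. Take $\hat\mu_j=\int\hat ge_j$ and sum, using Bessel's inequality. ∎

## 5. Densities With Poles in a Compact Region

Here the Fourier coefficients decay exponentially. The Green capacity of a compact set $\Lambda\subset\mathbb D$ is defined by

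$$\frac1{\operatorname{cap}\Lambda}=\min_\mu\iint\log\frac1{\rho(a,z)}\,d\mu(a)\,d\mu(z),$$

where $\mu$ ranges over probability measures on $\Lambda$. We use two classical facts about compact sets of positive capacity (Tsuji 1959, Chapter III; Saff and Totik 1997).

**(P1)** The infimum of $(\max_\Lambda|E|)^{1/\deg E}$ over finite Blaschke products $E$ is $\exp(-1/\operatorname{cap}\Lambda)$.

**(P2)** The minimizing measure satisfies $\int\log(1/\rho(a,z))\,d\mu(a)\le1/\operatorname{cap}\Lambda$ for all $z\in\mathbb D$.

Call $\Lambda$ *regular* if it is symmetric about the real axis, and its capacity is positive and equals the supremum of the capacities of compact subsets of its interior. The disc $|z|\le r$ is regular, with capacity $1/\log(1/r)$.

**Theorem 2.** *Fix a regular compact set $\Lambda\subset\mathbb D$ and $M>\pi$. Let $p\le q\le n^{1/3}$ and $q\to\infty$, and let $\mathcal F$ consist of the $f\in\mathcal A(p,q,\Lambda)$ with $1/M\le f\le M$. Then*

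$$\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb E\int_0^\pi\frac{(\hat g-f)^2}f\ \sim\ \frac{q+\min(p,\nu)}n,\qquad \nu=\tfrac12\operatorname{cap}(\Lambda)\log n.$$

Proof: *Upper bound.* We first estimate the weight $1/f$. Let the zeros of $B$ be the poles of $f$, put $m=q-\deg B$, and fix $s$ with $\max_\Lambda|z|<s<1$. We have $F=P/Q_B$ with $\deg P<q$ and $\|P\|\le2^q\|F\|$. Cauchy's estimate on $|z|=1/s$ shows that the $j$th Fourier coefficient of $f$ is at most $e^{O(q)}s^j$ in modulus.

Set aside $\lceil tn\rceil$ observations. From them form the cosine series estimator with $\lceil n^{2/5}\rceil$ terms, truncated to $[1/M,M]$. Its expected error in supremum norm is $O(n^{-1/10})$. Its reciprocal $w$ therefore satisfies $\mathbb E\|fw\|_\infty\to1$.

Hoeffding's inequality, applied to each coefficient, shows more. Outside an event of probability $O(n^{-2})$ the error is at most $n^{-1/20}$, and hence $1/f\le(1+o(1))w$. Compute $\hat f$ with weight $w$ from the remaining observations. Its chi-square loss is bounded, so its chi-square risk is at most $(1+o(1))\mathbb E\|\hat f-f\|_w^2+O(n^{-2})$. We may now use (3.4) conditionally on $w$.

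If $p\le\nu$, use the pair $(z^m,B)$. Its bias is zero and its spread is $O(1)$, so $n$ times the risk is at most $(1+Ct+o(1))(q+p)$.

If $p>\nu$, fix $\varepsilon>0$. By (P1), after multiplying by the conjugate Blaschke product, there is a product $E_0$ with

$$\max_\Lambda|E_0|<\exp[-\deg E_0/((1+\varepsilon)\operatorname{cap}\Lambda)].$$

For small $t$, a rounding of $E_0$ satisfies the same inequality on $\{z:\rho(z,\Lambda)\le3t\}$, by continuity. A power $E$ of this rounding is then at most $n^{-1/2}$ in modulus on that set, with $\deg E\le(1+\varepsilon)\nu+O(1)$.

Let $D$ be a rounding of $B$, and let $A=z^mD_3E$. Since $T_{z^m}F\in K_B$, Lemma 2 gives $\beta(A)\le Cn^{-1/2}$. Moreover,

$$\deg A\le(1+3t)q+(1+\varepsilon)\nu+O(1),\qquad\kappa(A)=O(1).$$

With the pair $(A,1)$ in (3.4), $n$ times the risk is at most $(1+\varepsilon+Ct+o(1))(q+\nu)$. As $\varepsilon$ and $t$ are arbitrarily small, the upper bound follows.

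*Lower bound.* Fix $0<\varepsilon<1$. Take a symmetric compact set $\Lambda'$ in the interior of $\Lambda$ with $\operatorname{cap}\Lambda'>\operatorname{cap}\Lambda/(1+\varepsilon)$. Approximate its minimizing measure weakly by symmetric normalized counting measures on $\Lambda'$. Their potentials converge uniformly on $\partial\Lambda$. So (P2) provides a product $E_0$ with zeros in $\Lambda'$ and

$$\min_{\partial\Lambda}|E_0|\ge\exp[-(1+\varepsilon)\deg E_0/\operatorname{cap}\Lambda].$$

If $q>\log^3n$, put $E=1$. Otherwise let $E$ be the highest power of $E_0$ of degree at most $\min(p,(1-\varepsilon)\nu)$. In both cases

$$\deg E\ge(1-\varepsilon)\min(p,\nu)-o(q).$$

In the second case $|E|\ge n^{-(1-\varepsilon^2)/2}$ on $\partial\Lambda$. By (4.1) and Rouché's theorem, $E$ is stable with $\delta_n$ a constant multiple of this quantity.

Apply Lemma 4 with $f_0=1/\pi$, $W=z^{q-\deg E}E$ and small $c$. Its conditions hold, since $\|W'\|_\infty=O(q)$, and $\mathcal G\subset\mathcal F$. We have $1/y_j=1/\pi-2c$, while $f\le1/\pi+2c$ on $\mathcal G$. Hence $n$ times the minimax chi-square risk is at least

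$$(1-o(1))(q+\deg E)\frac{1-2\pi c}{1+2\pi c}.$$

Let $c$ and $\varepsilon$ tend to zero. ∎

## 6. Densities With Real Poles

Hart's results for regularly varying Fourier coefficients require a pole that tends to $\pm1$. We now allow any real poles, with no margin from the circle. Let $R_n$ be the minimax MISE over the densities $f\in\mathcal A(p,q,(-1,1))$ with $f\le M$.

Poles extremely close to the circle may be discarded. If $W_2$ has zeros $a_j$ and $\sigma=\pm1$ is suitably chosen, then

$$\|1-\sigma W_2\|^2=2-2|W_2(0)|\le2\sum(1-|a_j|).$$

So (2.2) gives, for any product $W_1$,

$$\beta(W_1)\le\beta(W_1W_2)+M\Big[4\pi\sum(1-|a_j|)\Big]^{1/2}. \tag{6.1}$$

Call a zero $a$ *remote* if $1-|a|<n^{-2}$. A product whose zeros are real and not remote has spread $O(\log n)$.

The next lemma uses the tapered exponential spacing familiar from refinements of Newman's (1964) approximation of $|x|$; see Herremans, Huybrechs and Trefethen (2023). It is proved in the Appendix. Write $z=\tanh((s+iy)/2)$, with $|y|<\pi/2$.

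**Lemma 5.** *Let $\lambda(s)=\pi^{-2}(L-|s|)_+$, and define $s_j$ by $\int_{-\infty}^{s_j}\lambda=j-\frac12$ for $1\le j\le\lfloor L^2/\pi^2\rfloor$. Let $E_L$ have zeros $\tanh(s_j/2)$. As $L\to\infty$:*

*(i) $-\log|E_L(z)|\ge(\frac12-|y|/\pi)(L-|s|)_+-o(L)$, uniformly in $z$;*

*(ii) every divisor of $E_L$ is $((-1,1),e^{-L/2-o(L)})$-stable.*

**Theorem 3.** *Fix $M>1/\pi$. If $p\le q\le n^{1/3}$ and $q/\log n\to\infty$, then*

$$nR_n\sim\frac{q-p}\pi+M\Big[p+\min\Big(p,\frac{\log^2n}{\pi^2}\Big)\Big].$$

Proof: Put $\nu=\pi^{-2}\log^2n$. The right side is at least $q/\pi$, so terms of order $\log n$ are negligible.

*Upper bound.* Let the zeros of $B$ be the poles of $f$, and put $m=q-\deg B$. Delete the remote zeros of $B$ and apply (3.3) with $A=z^m$. By (6.1), and because $M>1/\pi$,

$$nJ(\hat f,f)\le(q-p)/\pi+2Mp+Ctq+O(\log n).$$

This suffices when $p\le\nu$.

For $p>\nu$, put $\tau=\frac12-2t$, $\varphi(z)=(1-z^2)^\tau$ and $L=(1+t)\log n/(2\tau)$. Let $\Sigma$ be the set of points within $\rho$-distance $2t$ of $(-1,1)$. On $\Sigma$ we have $|y|\le4t$ and $|1-z^2|\le4e^{-|s|}$. Lemma 5(i) gives

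$$\sup_\Sigma|E_L\varphi|\le e^{-\tau L+o(L)}=o(n^{-1/2}).$$

Let $D'$ be a rounding of $E_L$, and put $E=D'_0$. By Lemma 2(i), $|E\varphi|$ obeys the same bound on $\Sigma$ outside the discs of radius $t$ about the zeros of $D'$. These discs lie in $\Sigma$, so the maximum principle extends the bound to all of $\Sigma$.

For $r<1$ let $\varphi_r(z)=\varphi(rz)$ and $h_r=T_{z^m/\varphi_r}F\in K_B$. By (2.2),

$$\|h_r\|\le(2\pi)^{1/2}M\|1/\varphi\|,$$

which is finite because $\tau<\frac12$. Let $D$ be a rounding of $B$. Then $\beta(z^mD_3E)=\|T_{E\varphi_rD_3}h_r\|$. Applying Lemma 2(ii) and letting $r\uparrow1$, we find that this is $o(n^{-1/2})$.

Obtain $A$ from $z^mD_3E$ by deleting the remote zeros. By (6.1), $\beta(A)=o(n^{-1/2})$. Since $A$ has only $O(\log n)$ distinct zeros,

$$\deg A-m\le(1+3t)\deg B+(1+Ct)\nu+O(\log n).$$

Using the pair $(A,1)$ in (3.3) gives

$$nJ(\hat f,f)\le(q-p)/\pi+M(p+\nu)+Ctq+O(\log n).$$

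Since $t$ is arbitrarily small, the upper bound is proved.

*Lower bound.* Fix a small $\varepsilon>0$. Mixing the uniform density with a normalized high even power of $\cos x$, we obtain a density $f_0$, a cosine polynomial of some degree $m_0$, such that

$$(1-\varepsilon)/\pi\le f_0\le f_0(0)=f_0(\pi)=M-\varepsilon. \tag{6.2}$$

Put $c=\varepsilon/2$, $p'=(p-m_0)_+$, $m=q-p'$ and $L=(1-\varepsilon)\log n$.

If $q>\log^3n$, let $k=0$. Otherwise let $k=\min(p',\deg E_L)$. Then $k\ge(1-\varepsilon)^2\min(p,\nu)-o(q)$. Let $E$ consist of the $k$ factors of $E_L$ with largest $|s_j|$, and let $W_1=b_\alpha^{p'-k}$ with $\alpha=1-1/\log n$.

The product $W=z^mW_1E$ has $\|W'\|_\infty\le2q\log n+kn^{1-\varepsilon}$. Together with Lemma 5(ii), this verifies the conditions of Lemma 4. The members of $\mathcal G$ are bounded by $M$.

Take the first $m$ basis functions to be cosines. For each of them, $1/y_j\ge(1-\varepsilon)/\pi-\varepsilon$.

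For the others, put $v=1/(f_0-\varepsilon)$ and $M'=M-2\varepsilon$. The function $\tilde v$ is continuous on the closed disc and equals $1/M'$ at $\pm1$. The proportion of the zeros of $E$ with $|s_j|\le L^{1/2}$ is $o(1)$. Applying Lemma 1 to $WE$ and to $z^m$, we get

$$\sum_{j>m}y_j=V_v(W_1E^2)+O(\log n)=(p'+k)/M'+o(q).$$

Since $1/y\ge2M'-M'^2y$, it follows that $\sum_{j>m}1/y_j\ge M'(p'+k)-o(q)$. Apply Lemma 4 and let $\varepsilon\to0$. ∎

When there are few poles, the main cost is that of finding them. The upper bound below uses the mixture method of Yang and Barron (1999). The lower bound uses a prior with one spike in each block, as is customary for sparse normal means.

**Theorem 4.** *Fix $M>1/\pi$. Let $1\le p\le q$ and $p<\log n$, and put $\Gamma=p\log(p^{-1}\log n)$. If $q\to\infty$ and $q=o(\Gamma)$, then $nR_n\sim2M\Gamma$.*

Proof: The assumptions imply that $p=o(\log n)$.

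*Upper bound.* Take $t=1/10$ and $A=z^q$. Using $\lceil\varepsilon n\rceil$ observations, carry out step 1 for every grid product $D$ of degree at most $p$ whose zeros are real and satisfy $1-|\zeta|\ge n^{-3}$. There are $O(\log n)$ such grid points, and hence at most $e^{\Gamma+O(p)}$ such products.

Project each $1/\pi+U\hat r$ in $L^2$ onto the densities bounded by $M$, and call the results $g_i$. By (6.1) and Lemma 3, there is an index $j$, depending only on $f$, with $\mathbb E\|g_j-f\|^2=O(q/n)$.

Write $g^\varepsilon=(1-\varepsilon)g+\varepsilon/\pi$. The Kullback-Leibler divergence satisfies

$$\mathrm{KL}(f^\varepsilon,g_j^\varepsilon)\le(\pi/\varepsilon)\|f-g_j\|^2.$$

By randomization, convert the remaining $n'$ observations into a sample from $f^\varepsilon$. Put a uniform prior on the $g_i^\varepsilon$, and let $\bar g$ be the average of the $n'$ successive Bayes predictive densities. The chain rule and convexity give

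$$\mathbb E\,\mathrm{KL}(f^\varepsilon,\bar g)\le(\Gamma+O(p))/n'+O(q/n).$$

Both densities are bounded by $M$, and $(x\log x)''\ge1/M$ on $(0,M]$. Therefore $\|f^\varepsilon-\bar g\|^2\le2M\,\mathrm{KL}(f^\varepsilon,\bar g)$. The estimator $(\bar g-\varepsilon/\pi)/(1-\varepsilon)$ thus has MISE at most $(1+o(1))(1-\varepsilon)^{-3}2M\Gamma/n$. Averaging over the randomization does not increase this.

*Lower bound.* Take $f_0$ as in (6.2), and let $p'=\min(p,q-m_0)$, so that $p'\sim p$. For a large constant $\Delta$ put

$$N=\Big\lfloor\frac{\log n}{4\Delta p'}\Big\rfloor,\qquad a_i=\tanh\Big(\frac{\log n}8+\frac{i\Delta}2\Big),\qquad e_i=U\frac{(1-a_i^2)^{1/2}}{1-a_iz},$$

for $1\le i\le p'N$. Then $N\to\infty$, $\|e_i\|_\infty\le n^{1/4}$, and the densities $e_i^2$ concentrate at $0$ uniformly in $i$. Also $\int e_ie_j=1/\cosh((i-j)\Delta/2)$. For large $\Delta$ the Gram matrix is therefore at least $1-\varepsilon$ times the identity.

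Divide the indices into $p'$ blocks of size $N$. Independently in each block, set one uniformly chosen $\theta_i$ equal to $\delta$ and the rest to zero, where

$$n\delta^2=2(1-\varepsilon)(M-\varepsilon)\log N.$$

The function $f_\theta=f_0+\sum\theta_ie_i$ tends uniformly to $f_0$ and belongs to the class for large $n$. Projecting any estimator on $f_0+\operatorname{span}\{e_i\}$ gives a vector $\hat\theta$, and the loss is at least $(1-\varepsilon)|\hat\theta-\theta|^2$.

Condition on all blocks but one. Let $P_i$ be the law of the sample when $i$ is chosen in that block, and $P_0$ its law when the block is set to zero. Under $P_i$, Taylor's theorem shows that $\log(dP_i/dP_0)$ has mean $(1-\varepsilon+o(1))\log N$ and variance $O(\log N)$. Any rule for guessing $i$ thus succeeds with average probability at most

$$\max_iP_i(dP_i/dP_0>N^{1-\varepsilon/2})+N^{1-\varepsilon/2}/N=o(1).$$

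If $\pi_i$ are the posterior probabilities, it follows that $\mathbb E\sum\pi_i^2\le\mathbb E\max\pi_i\to0$. The Bayes risk for the block is then $\delta^2(1-\mathbb E\sum\pi_i^2)\sim\delta^2$. Sum over the blocks, note that $p'\log N\sim\Gamma$, and let $\varepsilon\to0$. ∎

## 7. Concluding Remarks

Theorems 3 and 4 show that two features of the oracle inequality are unavoidable. Take $p=q$ with $\log n\ll p\ll\log^2n$. By Theorem 3, no family of estimators can satisfy (3.3) for all small $t$ with the coefficient 2 replaced by a smaller constant. By Theorem 4, the term involving $\kappa$ cannot be omitted.

For fixed $t$, the estimators used in Theorems 2 and 3 require no knowledge of $p$, $q$ or $\Lambda$. Their limiting efficiency on each class tends to one as $t\to0$. They do require the bound $M$, and step 1 is a nonconvex minimization. We make no claim about their computation or their behavior in small samples.

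The exact risk has not been determined here for bounded $q$, for $q>n^{1/3}$, or for real poles with orders between those of Theorems 3 and 4. Nor have we treated $q<p$, which includes purely autoregressive densities.

## Appendix

*Proof of (2.3):* Let $Y$ be a maximal 1-separated set in the hyperbolic metric, containing $0$. Join two points of $Y$ when their distance is at most 2. This graph has bounded degree.

If $\kappa(D)=N$, the points of $Y$ within distance 1 of the set covered in the definition of $\kappa(D)$ form a connected set containing $0$, of size at most $CN$. A graph of bounded degree has at most $e^{CN}$ such sets. Each confines the zeros of $D$ to at most $Ct^{-4}N$ grid points. Summing over multiplicities,

$$\sum_{\kappa(D)=N}e^{-t^3\deg D}\le e^{CN}(1-e^{-t^3})^{-Ct^{-4}N}\le\exp(Ct^{-5}N).$$

Now choose $C_1$ large and sum over $N\ge1$. ∎

*Proof of Lemma 5:* We have $-\log|E_L(z)|=\sum_jG_y(s-s_j)$, where

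$$G_y(s)=\frac12\log\frac{\cosh s+\cos y}{\cosh s-\cos y}=2\sum_{k\text{ odd}}\frac{e^{-k|s|}\cos ky}k.$$

This function is even, decreases in $|s|$, and lies between $0$ and $G_0$. Its integral is $4\sum_{k\text{ odd}}k^{-2}\cos ky=\pi^2/2-\pi|y|$.

Put $G=\min(G_y,L^{1/2})$, which has total variation at most $2L^{1/2}$. The counting function of the $s_j$ differs from $\int_{-\infty}^s\lambda$ by at most 1. Integration by parts gives

$$\sum_jG(s-s_j)=\int G(s-\sigma)\lambda(\sigma)\,d\sigma+O(L^{1/2})=\Big(\frac12-\frac{|y|}\pi\Big)(L-|s|)_++o(L).$$

The second equality holds uniformly because $\lambda$ is Lipschitz and at most $L$, while $\int|s|G_0<\infty$ and $\int(G_0-L^{1/2})_+\to0$. This proves (i).

For (ii), take $y=0$. Consider the midpoints between consecutive $s_j$, together with the points one unit beyond the two extreme $s_j$. Consecutive $s_j$ are at least $\pi^2/L$ apart, so for large $L$ the truncation has no effect at these points. There $|s|\le L+1$ and $1-z^2\ge e^{-|s|}$, whence

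$$|E_L(z)|(1-z^2)^{1/2}\ge e^{-L/2-o(L)}.$$

A divisor $E$ of degree $k$ satisfies $|E|\ge|E_L|$ and alternates in sign on $k+1$ of these points. By (4.1), $E+\gamma$ also alternates when $\|\gamma\|$ is less than the last bound. It therefore has $k$ zeros in $(-1,1)$. ∎

## References

Birgé, L. (2008). Model selection for density estimation with $L_2$-loss. arXiv:0808.1416.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1** 59-79.

Golubev, Y.K., Levit, B.Y. and Tsybakov, A.B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* **2** 167-181.

Hart, J.D. (1987). ARMA estimators of probability densities with exponential or regularly varying Fourier coefficients. Technical Report No. 2, Department of Statistics, Texas A&M University.

Hart, J.D. and Gray, H.L. (1985). The ARMA method of approximating probability density functions. *J. Statist. Plann. Inference* **12** 137-152.

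Herremans, A., Huybrechs, D. and Trefethen, L.N. (2023). Resolution of singularities by rational functions. arXiv:2302.02743.

Newman, D.J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11** 11-14.

Nikolski, N.K. (1986). *Treatise on the Shift Operator.* Springer, Berlin.

Ninness, B. and Hjalmarsson, H. (2004). Variance error quantifications that are exact for finite-model order. *IEEE Trans. Automat. Control* **49** 1275-1291.

Ostrovskii, D.M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Saff, E.B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer, Berlin.

Tsuji, M. (1959). *Potential Theory in Modern Function Theory.* Maruzen, Tokyo.

Xie, L.-L. and Ljung, L. (2001). Asymptotic variance expressions for estimated frequency functions. *IEEE Trans. Automat. Control* **46** 1887-1899.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564-1599.
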